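# Local Replica Shadows: The Exact Cost of Multiplexing and Its Removal by Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local auxiliary-free replica shadows estimate nonlinear properties $\mathrm{tr}(O\rho^t)$ while entangling only small blocks of an $n$-qubit system, but they need a separate circuit for each compatible family of observables. We determine when this overhead is necessary. For nonadaptive protocols with $t$ replicas per shot and blocks of at most $b$ sites, predicting a weight-$k$ Pauli observable named after the experiment takes $\Theta((n/b)^\kappa/\epsilon^2)$ shots. The exponent solves a zero-sum problem in $\mathbb Z_t$, and equals $k-\lceil k/t\rceil$ once $b\ge\min\{k,t\}$. A single round of classical feedback removes the overhead. For every state and fixed accuracy, $O(\log n)$ shots suffice for all $k$-local observables, with no entangling gate between different sites. With more rounds and one block whose size is independent of $n$, the cost is also polynomial in $1/\epsilon$.

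---

*Introduction*—Nonlinear expectation values $\mathrm{tr}(O\rho^t)$ underlie virtual cooling [1] and virtual distillation [2,3]. One usually wants many of them, such as all two-point functions or all terms of a long-range Hamiltonian. For $t=1$, classical shadows [4] predict all $k$-local observables from $O(\log n)$ shots of single-qubit measurements. For $t\ge2$, the same multiplexing is achieved by hybrid shadows [5] and by the auxiliary-free replica shadows (AFRS) of Liu, Li, Yuan, Zhu and Zhou [6]. Both use measurements entangled across the whole system as well as across the replicas.

Liu et al. also introduced local-AFRS, which entangles only small blocks. Its sampling cost carries a factor $K$, the number of block patterns needed to place the support of every observable inside a block. This factor is constant for a nearest-neighbor Hamiltonian. However, a pattern with blocks of size $b$ covers at most $nb^{k-1}$ supports of size $k$, so the family of all $k$-local observables needs $K=\Omega((n/b)^{k-1})$. Does logarithmic multiplexing of nonlinear properties require a globally entangled measurement?

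Here we show that it does if the measurements are chosen in advance, and that it does not if one round of feedback is allowed. The table gives the cost of estimating all Pauli observables of weight at most $k$, for fixed $k,t\ge2$ and a small fixed error. A tilde hides one factor of $\log n$.

| Protocol | Largest block | Shots |
|---|---|---|
| AFRS [6] | $n$ | $O(\log n)$ |
| Local-AFRS [6] | $b\ge k$ | $O(K\log n)$, with $K=\Omega((n/b)^{k-1})$ |
| Best nonadaptive (Theorem 1) | $b\ge\min\{k,t\}$ | $\tilde\Theta((n/b)^{k-\lceil k/t\rceil})$ |
| Best nonadaptive (Theorem 1) | $1$ | $\tilde\Theta(n^k)$, or $\tilde\Theta(n^{k-1})$ if $t=2$ and $k$ is odd |
| One round of feedback (Theorem 2) | $1$ | $\Theta(\log n)$ |

*Replica shadows*—We first recall the measurement of Ref. [6]. Label the replicas by $r\in\mathbb Z_t$. A *site* consists of the $t$ copies of one qubit. The cyclic shift $S|x_0x_1\cdots x_{t-1}\rangle=|x_1\cdots x_{t-1}x_0\rangle$ factorizes over sites as $S=\bigotimes_iS_i$, and
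$$\mathrm{tr}[S(X_0\otimes\cdots\otimes X_{t-1})]=\mathrm{tr}(X_0\cdots X_{t-1}).$$

Local-AFRS chooses a Pauli basis for each qubit, the same on all replicas, and partitions the sites into blocks. In a block $\beta$, the basis strings fall into orbits of the block shift $S_\beta$. The block is measured in the basis of Fourier sums over these orbits. Each basis vector is an eigenvector of $S_\beta$ and is labeled by a string in its orbit. We write $\mathbf x=(x_0,\dots,x_{t-1})$ for the full label and $f(\mathbf x)$ for the eigenvalue of $S$. A diagonal operator that is constant on orbits is also diagonal in this basis, which gives the following rule.

**Observation 1.** *Let $D$ be diagonal in the chosen product basis, with entries $D(\mathbf x)$. If $D$ commutes with every $S_\beta$, then $\mathbb E[f(\mathbf x)D(\mathbf x)]=\mathrm{tr}(SD\rho^{\otimes t})$.*

*The cost of nonadaptive multiplexing*—A *$b$-block measurement* is a POVM on $t$ replicas whose elements are nonnegative combinations of projectors onto block-product vectors, with at most $b$ sites per block. The partition may depend on the vector. This class allows arbitrary operations and auxiliary qubits inside blocks, and classical communication between blocks during a shot. We call the case $b=1$ *qubit-wise*.

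A protocol is *nonadaptive* if the measurements for all shots are chosen, possibly at random, before any outcome is seen. Post-processing is unrestricted. Let $\mathcal P_k$ be the set of Pauli strings of weight at most $k$.

Put $\omega=e^{2\pi\mathrm i/t}$, and let $\sigma_i^{(r)}$ be a Pauli operator on qubit $i$ of replica $r$. Define its component of *charge* $q\in\mathbb Z_t$ by
$$\sigma_i[q]=\frac1t\sum_{r}\omega^{qr}\sigma_i^{(r)},\qquad S_i\,\sigma_i[q]\,S_i^\dagger=\omega^q\sigma_i[q].\tag{1}$$
These components have norm at most one and sum to $\sigma_i^{(0)}$. Because $\rho^{\otimes t}$ commutes with $S$, only total charge zero contributes to an expectation value. Thus, for $P=\prod_{i\in A}\sigma_i$,
$$\mathrm{tr}(P\rho^t)=\sum_{\mathbf q:\ \sum_iq_i=0}\mathrm{tr}\big(SD_{\mathbf q}\,\rho^{\otimes t}\big),\qquad D_{\mathbf q}=\prod_{i\in A}\sigma_i[q_i].\tag{2}$$

By Observation 1, a term is accessible whenever each block has total charge zero. The support of $P$ need not lie in one block.

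Call a nonempty set of positions *neutral* if its charges sum to zero. Let $\nu_b(\mathbf q)$ be the largest number of disjoint neutral sets of size at most $b$, and define
$$\kappa=k-\min\Big\{\nu_b(\mathbf q):\ \mathbf q\in\mathbb Z_t^k,\ \textstyle\sum_jq_j=0\Big\}.\tag{3}$$

**Theorem 1.** *Fix $k,t\ge2$. There is $\epsilon_0>0$ such that the following holds for all sufficiently large $n$, all $1\le b\le n$, and $2^{-n/8}\le\epsilon\le\epsilon_0$. Consider nonadaptive $b$-block protocols that, for every $\rho$ and every $P\in\mathcal P_k$ revealed after the experiment, estimate $\mathrm{tr}(P\rho^t)$ within $\epsilon$ with probability at least $2/3$. Their optimal number of shots is*
$$M=\Theta\big((n/b)^\kappa/\epsilon^2\big),$$
*with constants depending only on $k$ and $t$. An additional factor $O(\log n)$ suffices for all $P\in\mathcal P_k$ simultaneously.*

*If $b\ge\min\{k,t\}$, then $\kappa=k-\lceil k/t\rceil$. If $b=1$, then $\kappa=k$, except that $\kappa=k-1$ when $t=2$ and $k$ is odd.*

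The exponent $k-1$ of local-AFRS is therefore optimal exactly when $k\le t$. For $k>t$, the same circuits do better with different post-processing. For example, four-body observables of $\rho^2$ cost $(n/b)^2$ instead of $(n/b)^3$.

The lower-bound method also covers shallow circuits with overlapping gates.

**Corollary 1.** *Consider the task of Theorem 1 with $k=2$. Suppose each nonadaptive shot applies a depth-$\ell$ unitary circuit of two-site gates, without auxiliary qubits, and then measures in the computational basis. Then $M=\Omega(n/(\Delta\epsilon^2))$, where $\Delta=4^\ell$ for arbitrary connectivity and $\Delta=4\ell+1$ on a line.*

In this model, $O(\log n)$ shots require depth $\Omega(\log n)$, or $\Omega(n/\log n)$ on a line.

*Qubit-wise estimation with feedback*—The hard states behind Theorem 1 hide a sign on $k$ unknown sites. Feedback helps because, for every state, a bounded set of sites determines all the desired quantities, and this set can be found.

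**Theorem 2.** *Let $k\ge1$, $t\ge2$ and $0<\epsilon,\delta<1$. For every $n$-qubit state, all $\mathrm{tr}(P\rho^t)$ with $P\in\mathcal P_k$ can be estimated within $\epsilon$, with probability at least $1-\delta$, by two nonadaptive stages of qubit-wise projective measurements without auxiliary qubits.*

1. *The first stage uses $2^{O(k3^k/\epsilon^2)}\log(2n/\delta)$ shots on one or two replicas. It returns a set $C$ of $O(k3^k/\epsilon^2)$ qubits and, for each $P\in\mathcal P_k$, an operator $\tilde P$ supported on $C$ with*
$$\big\|\sqrt\rho\,(P-\tilde P)\sqrt\rho\big\|_2\le2\epsilon/3,\qquad\|\tilde P\|_\infty\le3^k.\tag{4}$$
2. *The second stage uses $2^{O(k3^k/\epsilon^2)}\log(2/\delta)$ shots on $t$ replicas. Its measurements depend on the first stage only through $C$.*

We call $C$ the *core*. To find it, imagine measuring some qubits and tracking the average purity of the conditional state of a purifying environment. This purity increases with the measured set and cannot exceed one. Hence a greedy search soon reaches a set that no $k$ further qubits improve appreciably. Although the environment is inaccessible, the purity can be computed from qubit-wise data on two replicas.

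The dependence on $n$ is optimal even for unrestricted measurements. For pure product states, $\mathrm{tr}(P\rho^t)=\mathrm{tr}(P\rho)$. For small $\epsilon$, estimating every $Z_i$ then solves $n$ independent discrimination problems between pure states of squared overlap $1-O(\epsilon^2)$. Optimal guessing probabilities multiply [7], so Helstrom's bound forces $\Omega(\epsilon^{-2}\log n)$ copies.

For fixed $t$, the same method estimates every $\mathrm{tr}(P_0\rho P_1\rho\cdots P_{t-1}\rho)$ with $P_r\in\mathcal P_k$ from $O(\log n)$ shots. These include the Fisher-information terms that Ref. [6] measures with circuits adapted to each pair of supports.

*Polynomial dependence on the accuracy*—The prefactor in Theorem 2 is large because the protocol resolves every outcome on the core. We can avoid this by measuring the core as a single block.

**Theorem 3.** *The estimation task of Theorem 2 can be solved with $\mathrm{poly}(2^k/\epsilon)\log(2n/\delta)$ shots and $\mathrm{poly}(2^k/\epsilon)$ rounds of feedback. Each shot is a single-copy Pauli measurement or a local-AFRS measurement on two or $t$ replicas. All blocks are single sites, except for one block of at most $\mathrm{poly}(2^k/\epsilon)$ sites. These bounds are independent of $t$.*

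In particular, the factor $K$ of Ref. [6] is replaced by a quantity independent of $n$, using the same family of circuits.

We make four remarks on earlier work. First, qubit-wise measurements were known to give all single-site values at once [1,2]. Cotler et al. [1] noticed that the two-site version gives an unwanted imaginary-time correlator along with the desired one. This corresponds to $k=t=2$ in Eq. (2).

Second, a shared control qubit or GHZ state [5,8] lies outside our lower-bound models. Recent work on all $4^n$ Pauli observables [9] addresses large weight, whereas our question concerns entanglement between sites.

Third, our lower bound combines one-sided likelihood estimates [10,11] with an average squared-expectation criterion. That criterion is familiar from linear Pauli tomography [12,13], including its block-local version [14]. Exponential advantages of adaptivity are known for other tasks [15,16].

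Last, the existence of a core is a variant of conditioning arguments [17,18] and of the quantum Markov blanket of Qi and Ranard [19]. The additional step here is to find the core without access to the environment. Theorem 3 borrows its fitting procedure from multicalibration [20].

*Discussions*—Nonadaptive replica shadows pay a polynomial price for locality, with an exponent fixed by the arithmetic of replica charges. Feedback removes this price for every state.

Two questions remain open. We do not know whether strictly qubit-wise measurements can achieve $\mathrm{poly}(1/\epsilon)\log n$ shots. Our lower bound also allows only $t$ replicas per shot, and additional replicas might change the exponent. The polynomial in Theorem 3 has not been optimized. As in Ref. [6], all error bounds are additive and concern the unnormalized quantity $\mathrm{tr}(P\rho^t)$.

## END MATTER

*Evaluation of the exponent*—Any $t$ elements of $\mathbb Z_t$ contain a neutral subset, because two of their $t+1$ partial sums agree. Removing such subsets repeatedly splits a zero-sum vector into neutral parts of size at most $\min\{k,t\}$. Hence $\nu_b(\mathbf q)\ge\lceil k/t\rceil$ when $b\ge\min\{k,t\}$.

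For $\mathbf q=(1,\dots,1,1-k)$, every neutral set avoiding the last position has at least $t$ elements. This gives $\nu_b(\mathbf q)\le1+\lfloor(k-1)/t\rfloor=\lceil k/t\rceil$.

For $b=1$, the number $\nu_1(\mathbf q)$ counts zero entries. If $k$ is even, pairs $(1,-1)$ avoid zeros. If $k$ is odd and $t\ge3$, use such pairs and one triple $(1,1,-2)$. If $k$ is odd and $t=2$, one zero is necessary and sufficient.

*An optimal nonadaptive protocol*—Each shot proceeds as follows.

1. Choose $c\in\{0,\dots,k\}$ uniformly, and then choose $c$ special sites uniformly.
2. At each special site, choose $\sigma$ and $q$ uniformly and measure an eigenbasis of $S_i\sigma_i[q]$. This operator is normal, since $\sigma_i[q]$ is normal and $\sigma_i[q]\sigma_i[q]^\dagger$ commutes with $S_i$.
3. Partition the other sites uniformly into blocks of size $b$, adding fewer than $b$ dummy labels if needed. Apply local-AFRS with independent uniform Pauli bases.

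Fix a term $D_{\mathbf q}$ of Eq. (2), with weight $w\le k$. Choose $\nu=\nu_b(\mathbf q)$ disjoint neutral sets of size at most $b$, and suppose they leave $c'$ sites uncovered. Appending a zero charge raises $\nu_b$ by exactly one, so $w-\nu\le\kappa$.

Call a setting *good* if the uncovered sites are exactly the special sites and carry the right labels, each chosen neutral set lies in one block, and the Pauli bases match on those sets. In a good setting, $SD_{\mathbf q}$ is diagonal in the measured basis.

To bound the probability $p_{\mathbf q}$ of a good setting, first place one leader from each neutral set, and then place the remaining members.

- If $b\ge k$, then $c'=0$, since uncovered sites would form another neutral set. Each member joins its leader with conditional probability at least $(b-k+1)/(2n)\ge b/(2kn)$. In this case one may always take $c=0$, so the circuits are exactly those of local-AFRS.
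- If $b<k$, the special sites are correct with probability $\Omega(n^{-c'})$. The leaders occupy distinct blocks with probability $1-O(1/n)$. Each other member then joins its leader with conditional probability at least $1/(2n)$.

In both cases $p_{\mathbf q}=\Omega((b/n)^{w-\nu})=\Omega((b/n)^\kappa)$. Let $\lambda_{\mathbf q}$ be the observed eigenvalue of $SD_{\mathbf q}$ in a good setting. The estimator
$$\hat o=\mathrm{Re}\sum_{\mathbf q:\ \sum_iq_i=0}\frac{\mathbf 1[\text{good for }\mathbf q]}{p_{\mathbf q}}\,\lambda_{\mathbf q}$$
is unbiased by Eq. (2). Its second moment is at most $t^k\sum_{\mathbf q}p_{\mathbf q}^{-1}=O((n/b)^\kappa)$. Chebyshev's inequality and median-of-means estimation give the upper bounds in Theorem 1.

*Hard states*—Fix a nonzero $\mathbf q\in\mathbb Z_t^k$ with sum zero. For an ordered tuple $B=(i_1,\dots,i_k)$ of distinct sites, put
$$Z_B=\prod_jZ_{i_j},\qquad D_B=\prod_jZ_{i_j}[q_j].$$
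We construct two ensembles whose $t$-replica averages differ only through $D_B$.

Let $m=t^{k+1}$ and $\epsilon_0=t(4m)^{-t}$. Give $\mathbb C^m$ the basis $|r,u\rangle$, with $r\in\mathbb Z_t$ and $u\in\mathbb Z_t^k$. For $a\in\{\pm1\}^k$, define
$$J_a=\sum_{r,u}\theta_r\Big(\prod_{j:\,u_j=r}\omega^{q_jr}a_j\Big)|r,u\rangle\langle r+1,u|,\qquad\tau_a=\frac{2\mathbb I+J_a+J_a^\dagger}{2^{k+2}m}.\tag{5}$$
Here $\theta_0=\pm\epsilon/\epsilon_0$, and $\theta_r=1$ for $r\ne0$. Thus $J_a$ describes hopping on rings of length $t$, and the sign of $\theta_0$ is visible only to walks that go around a ring. Since $\|J_a\|_\infty\le1$, we have $\tau_a\ge0$. Also $\sum_a\mathrm{tr}\,\tau_a=1/2$.

Let $d'=2^{n-k}$. Take independent $d'\times m$ matrices $G_a$ whose entries are independent centered complex Gaussians of variance $1/d'$. Identify $a$ with the $Z$ eigenvalues on $B$. For the two signs of $\theta_0$, set
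$$W=\sum_a|a\rangle_B\otimes G_a\sqrt{\tau_a},\qquad\tilde\rho_\pm=WW^\dagger+\frac{\mathbb I}{2^{n+1}},\qquad\rho_\pm=\frac{\tilde\rho_\pm}{\mathrm{tr}\,\tilde\rho_\pm}.\tag{6}$$

**Lemma 1.** *(i) There are numbers $o_\pm$ with $o_+-o_-=4\epsilon$ such that, for each sign, $\mathrm{tr}(Z_B\rho_\pm^t)=o_\pm+O(2^{-n/2})$ with probability at least $0.99$.*

*(ii) The operators $\Omega_\pm=\mathbb E\,\tilde\rho_\pm^{\otimes t}$ have equal traces, and*
$$\Omega_+-\Omega_-=\frac{4\epsilon t^k}{2^{nt}}\sum_\pi U_\pi D_BS^\dagger U_\pi^\dagger,\tag{7}$$
*where $U_\pi$ runs over the replica permutations fixing replica $0$.*

## SUPPLEMENTAL MATERIAL

### I. Proof of Lemma 1

In Sections I and II, implied constants depend only on $k$ and $t$.

For $s\le t$, write $T_\pm(a^0,\dots,a^{s-1})=\mathrm{tr}(\tau_{a^0}\cdots\tau_{a^{s-1}})$. Expanding Eq. (5) expresses this trace as a sum over closed walks of at most $s$ steps. A walk of winding number zero crosses link $0$ an even number of times, so it contributes equally for both signs. Nonzero winding requires $s=t$, with all steps in the same direction. This also holds for $t=2$, where the ring has two distinct links.

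Let $D(\mathbf a)=\prod_j\big(t^{-1}\sum_r\omega^{q_jr}a_j^r\big)$ be the diagonal entry of $D_B$. Summing over $u$ and the starting vertex $r_0$, and using $\sum_jq_j=0$, gives
$$\mathrm{tr}(J_{a^0}\cdots J_{a^{t-1}})=\theta_0\sum_{r_0}\prod_j\sum_r\omega^{q_j(r_0+r)}a_j^r=\theta_0\,m\,D(\mathbf a).$$
Reversing the replica order and conjugating leaves $D(\mathbf a)$ unchanged, so the backward walks give the same value. Therefore $T_+=T_-$ for $s<t$, while for $s=t$,
$$T_+-T_-=\frac{4(\epsilon/\epsilon_0)m}{(2^{k+2}m)^t}\,D(\mathbf a)=4\epsilon t^k2^{-kt}D(\mathbf a).\tag{S1}$$

*Part (i).* We have $\mathbb E\|G_a^\dagger G_a-\mathbb I\|_2^2=m^2/d'$. With probability at least $0.99$, all these deviations have norm $O(2^{-n/2})$. On this event, the normalization and the identity term in Eq. (6) change the target by $O(2^{-n/2})$. Moreover,
$$\mathrm{tr}[Z_B(WW^\dagger)^t]=\mathrm{tr}[W^\dagger Z_BW\,(W^\dagger W)^{t-1}]=o_\pm+O(2^{-n/2}),$$
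where $o_\pm=\sum_{\mathbf a}(\prod_ja_j^0)\,T_\pm(\mathbf a)$. Since $\sum_{\mathbf a}(\prod_ja_j^0)D(\mathbf a)=2^{kt}t^{-k}$, Eq. (S1) gives $o_+-o_-=4\epsilon$.

*Part (ii).* The rows $w_y$ of $W$ are independent Gaussians with $\mathbb E\,w_y^\dagger w_y=\tau_{a(y)}/d'$, where $a(y)$ is the restriction of the basis label $y$ to $B$. Wick's formula gives
$$\mathbb E(WW^\dagger)^{\otimes s}=\frac1{d'^{\,s}}\sum_{\varpi\in\mathfrak S_s}\sum_{\mathbf y}\ \prod_{\text{cycles }(r,\varpi r,\dots)}\mathrm{tr}\big(\tau_{a(y_r)}\tau_{a(y_{\varpi r})}\cdots\big)\ |y_0\cdots y_{s-1}\rangle\langle y_{\varpi0}\cdots y_{\varpi(s-1)}|.$$
In $\Omega_+-\Omega_-$, only cycles of length $t$ survive. The cycle $r\mapsto r+1$ contributes $4\epsilon t^k2^{-nt}D_BS^\dagger$. The other $t$-cycles contribute its conjugates, which proves Eq. (7).

Finally, $\mathrm{tr}(D_BS^\dagger)$ involves only strings that agree on all replicas. On those strings $D(\mathbf a)=0$, because some $q_j$ is nonzero. Hence the traces agree. ∎

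### II. Proofs of the lower bounds

#### A. Reduction to one measurement vector

**Lemma S1.** *Let $\mathcal C$ be a set of unit vectors that is invariant under replica permutations. Suppose that*
$$\mathbb E_B\,|\langle\phi|D_BS^\dagger|\phi\rangle|^2\le\xi\qquad\text{for all }\phi\in\mathcal C,$$
*with $B$ uniform. Consider a nonadaptive protocol whose POVM elements are nonnegative combinations of projectors onto vectors in $\mathcal C$. If it solves the task of Theorem 1, then $M=\Omega(\min\{1/(\xi\epsilon^2),\,2^{n/3}\})$.*

*Proof.* Assume $M\le2^{n/3}$. By Lemma 1(i), for every $B$ and either sign, the protocol identifies the sign with probability at least $0.66$. The two distributions of settings and outcomes are therefore at total variation distance at least $0.32$.

Condition on the settings. Refining a POVM loses no information, so we may assume that every element is a multiple of a projector onto a vector in $\mathcal C$. Let $F_1,\dots,F_M$ be the observed elements. Put $N=Mt$ and $\Lambda=\mathrm{tr}\,\tilde\rho$. For either sign, define
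$$p=\mathbb E\Big[\Lambda^{-N}\prod_l\mathrm{tr}(F_l\tilde\rho^{\otimes t})\Big],\qquad\tilde p=\mathbb E\prod_l\mathrm{tr}(F_l\tilde\rho^{\otimes t}),\qquad p'=\prod_l\frac{\mathrm{tr}(F_l\Omega)}{\mathrm{tr}\,\Omega}.$$
Here $p$ is the true outcome distribution. We first show that it is close to the product distribution $p'$.

Diagonalizing each $\tau_a$ writes $\Lambda$ as a convex combination of $1$ and Gamma variables of shape $d'$ and mean $1$. Their $s$th moments are $\prod_{j<s}(1+j/d')$. Convexity gives $1\le\mathbb E\Lambda^s\le e^{s^2/(2d')}$, and hence
$$\|p-\tilde p\|_1\le\mathbb E|1-\Lambda^N|\le\big(e^{2N^2/d'}-1\big)^{1/2}=o(1).$$

Bombieri's inequality [21], in Gaussian form, states that
$$\mathbb E|gg'|^2\ge\mathbb E|g|^2\,\mathbb E|g'|^2$$
for homogeneous holomorphic polynomials $g,g'$ in independent, identically distributed centered complex Gaussians. By Eq. (6), each $\mathrm{tr}(F_l\tilde\rho^{\otimes t})$ is a sum of squared moduli of such polynomials. Applying the inequality term by term gives $\tilde p\ge\prod_l\mathrm{tr}(F_l\Omega)\ge p'$, where we used $\mathrm{tr}\,\Omega=\mathbb E\Lambda^t\ge1$. Thus $\|\tilde p-p'\|_1=\mathbb E\Lambda^N-1=o(1)$. Both error bounds are uniform in the settings and in $B$.

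Now consider one shot, with elements $F_z=2^{nt}c_z|\phi_z\rangle\langle\phi_z|$ and $\sum_zc_z=1$. We have $\Omega_-\ge2^{-(n+1)t}\mathbb I$. By Lemma 1(ii), the $\chi^2$ divergence between the two corresponding factors of $p'_\pm$ is at most
$$2^t(4\epsilon t^k)^2\sum_zc_z\Big|\sum_\pi\langle\phi_z|U_\pi D_BS^\dagger U_\pi^\dagger|\phi_z\rangle\Big|^2.$$
Its average over $B$ is $O(\xi\epsilon^2)$ by Cauchy–Schwarz. Relative entropy is additive and bounded by $\chi^2$. Pinsker's inequality, averaged over $B$ and the settings, now gives $0.32\le O(\sqrt{M\xi\epsilon^2})+o(1)$. ∎

Since $n^k/\epsilon^2=o(2^{n/3})$, the second term in the minimum does not affect the applications below.

#### B. Proof of the lower bound in Theorem 1

Choose $\mathbf q$ attaining the minimum in Eq. (3). It is nonzero because $\kappa\ge k-\lceil k/t\rceil\ge1$.

Let $\phi=\bigotimes_\beta\phi_\beta$ have blocks of size at most $b$, and put $s_\beta=|\langle\phi_\beta|S_\beta|\phi_\beta\rangle|^2$. Suppose $\|Y\|_\infty\le1$ and $S_\beta YS_\beta^\dagger=\omega^qY$ with $q\ne0$. Comparing the expectations of $Y$ in $\phi_\beta$ and $S_\beta^\dagger\phi_\beta$ by trace distance gives
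$$|1-\omega^q|\,|\langle\phi_\beta|Y|\phi_\beta\rangle|\le2\sqrt{1-s_\beta}.$$
Also $|1-\omega^q|\ge4/t$. The quantity $|\langle\phi|D_BS^\dagger|\phi\rangle|^2$ therefore factorizes into three kinds of terms:

- A block missing $B$ contributes $s_\beta$.
- A block meeting $B$ with nonzero total charge contributes at most $t^2(1-s_\beta)$.
- A block meeting $B$ with total charge zero contributes at most $1$.

Group the tuples $B$ by the partition of $\{1,\dots,k\}$ that the blocks induce. There are at most $k^k$ such partitions. Fix one, with $\nu'$ neutral parts containing $w'$ positions in total. Then $\nu'\le k-\kappa$.

The neutral parts can be placed in at most $n^{\nu'}b^{w'-\nu'}$ ways. Fix a placement, and let $\mathcal N$ be its set of blocks. Given the set $\mathcal Q$ of charged blocks, there are at most $k!\,b^{k-w'}$ ways to place the remaining positions. The sum over $\mathcal Q$ is controlled by
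$$\sum_{\mathcal Q:\ \mathcal Q\cap\mathcal N=\emptyset}\ \prod_{\beta\in\mathcal Q}(1-s_\beta)\prod_{\beta\notin\mathcal Q\cup\mathcal N}s_\beta=1.$$
Consequently,
$$\sum_B|\langle\phi|D_BS^\dagger|\phi\rangle|^2\le k^k\,k!\,t^{2k}\,n^{k-\kappa}b^\kappa.$$
There are $\Theta(n^k)$ tuples, and replica permutations preserve block-product vectors. Lemma S1 applies with $\xi=O((b/n)^\kappa)$. ∎

#### C. Proof of Corollary 1

Let $\mathcal C$ consist of the vectors in which each site is correlated with at most $\Delta$ sites, including itself. This class is invariant under replica permutations. It contains the measured basis vectors, since sites with disjoint light cones are uncorrelated.

Take $\mathbf q=(-1,1)$, and write $Y_j=Z_j[1]$, so that $D_{(i,j)}=Y_i^\dagger Y_j$. Fix $\phi\in\mathcal C$ and put $\phi'=S^\dagger\phi$. If $Y_j$ has mean $m_j$ in $\phi$, then it has mean $\omega m_j$ in $\phi'$. For $j\ne i$,
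$$(1-\omega)\langle\phi|Y_i^\dagger Y_j|\phi'\rangle=\langle\phi|Y_i^\dagger(Y_j-\omega m_j)|\phi'\rangle-\omega\langle\phi|(Y_j-m_j)Y_i^\dagger|\phi'\rangle.$$

The vectors $(Y_j-\omega m_j)\phi'$ have norm at most one, and their Gram matrix has at most $\Delta$ nonzero entries per row. Its operator norm is therefore at most $\Delta$. The same holds for the vectors $(Y_j-m_j)^\dagger\phi$. For fixed $i$, it follows that
$$\sum_{j\ne i}|\langle\phi|D_{(i,j)}S^\dagger|\phi\rangle|^2\le\frac{4\Delta}{|1-\omega|^2}.$$
Lemma S1 applies with $\xi=O(\Delta/n)$. ∎

### III. Proof of Theorem 2

#### A. The potential

Let $\Sigma$ be the set of six single-qubit Pauli eigenstates. For $s\in\Sigma^C$, define
$$E_s=\bigotimes_{i\in C}\tfrac13|s_i\rangle\langle s_i|\otimes\mathbb I,\qquad\mu(s)=\mathrm{tr}(E_s\rho),\qquad\gamma(s)=\mathrm{tr}(E_s\rho E_s\rho).$$
Let $\mathbf s\in\Sigma^n$ be the outcome of a random Pauli measurement of $\rho$. Define the random density matrix
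$$h_C=\frac{\sqrt\rho\,E_{\mathbf s_C}\sqrt\rho}{\mu(\mathbf s_C)}.$$
Its purity is at most one, so $\gamma(s)\le\mu(s)^2$. Our potential is
$$\Phi(C)=\mathbb E\|h_C\|_2^2=\sum_{s\in\Sigma^C}\frac{\gamma(s)}{\mu(s)}\in[0,1],$$
with $0/0=0$. For $C\subseteq C'$, we have $\mathbb E[h_{C'}\mid\mathbf s_C]=h_C$. Hence
$$\Phi(C')-\Phi(C)=\mathbb E\|h_{C'}-h_C\|_2^2.$$

For $P=\prod_{i\in A}\sigma_i$, let $\hat P=\prod_{i\in A}3\langle s_i|\sigma_i|s_i\rangle$ be the usual shadow estimator [4]. It satisfies $\sum_{s\in\Sigma^A}\hat P(s)E_s=P$ and $\mathbb E\hat P^2=3^{|A|}$. Define
$$c_P(s)=\mathbb E[\hat P\mid\mathbf s_C=s],\qquad P^C=\sum_{s\in\Sigma^C}c_P(s)E_s.$$
Then $\sqrt\rho\,(P-P^C)\sqrt\rho=\mathbb E[\hat P\,(h_{C\cup A}-h_C)]$. Cauchy–Schwarz gives
$$\big\|\sqrt\rho\,(P-P^C)\sqrt\rho\big\|_2^2\le3^k\,[\Phi(C\cup A)-\Phi(C)].\tag{S2}$$

#### B. Finding the core

Set
$$\zeta=\frac{\epsilon^2}{20\cdot3^k},\qquad R=k(1+\lceil1/\zeta\rceil),\qquad\eta=\frac{\zeta}{4\cdot6^R}.$$
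The first stage collects two kinds of data. Single-copy random Pauli measurements estimate $\mu(s)$ and $j_P(s)=\mathbb E[\hat P\,\mathbf 1[\mathbf s_C=s]]$.

Two-replica local-AFRS, with single-site blocks and uniform Pauli bases, estimates $\gamma(s)$. The estimator is $3^{-|C|}f(\mathbf x)$ times the indicator that the bases match $s$ on $C$ and both replica labels equal $s$ there. The bases match with probability $3^{-|C|}$, and the indicator commutes with each site swap. Observation 1 therefore gives mean $\gamma(s)$.

There are at most $(6n+1)^R$ pairs $(C,s)$ with $|C|\le R$, and at most $(3n+1)^k$ choices of $P$. By Hoeffding's inequality, $O(\eta^{-4}R\log(2n/\delta))$ shots ensure that
$$|\hat\mu-\mu|\le\eta,\qquad|\hat j_P-j_P|\le\eta,\qquad|\hat\gamma-\gamma|\le\eta^2$$
for all of them, with probability at least $1-\delta/2$. Assume this event.

Put $\mu'=\hat\mu+2\eta$, so that $\mu+\eta\le\mu'\le\mu+3\eta$. Using $\gamma\le\mu^2$, we obtain $|\hat\gamma/\mu'-\gamma/\mu|\le4\eta$. Hence $\hat\Phi(C)=\sum_s\hat\gamma(s)/\mu'(s)$ is within $\zeta$ of $\Phi(C)$ whenever $|C|\le R$.

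Start with $C=\emptyset$. While some set $A$ with $|A|\le k$ satisfies $\hat\Phi(C\cup A)-\hat\Phi(C)>3\zeta$, add $A$ to $C$. This search is purely classical. Each step raises $\Phi$ by more than $\zeta$, so there are fewer than $1/\zeta$ steps, and every set examined has size at most $R$. At termination, all true increments are at most $5\zeta$. By Eq. (S2),
$$\big\|\sqrt\rho\,(P-P^C)\sqrt\rho\big\|_2\le\epsilon/2.$$

Let $\hat c_P$ be $\hat j_P/\mu'$ clipped to $[-3^k,3^k]$, and set $\tilde P=\sum_s\hat c_P(s)E_s$. Since the $E_s$ form a POVM, $\|\tilde P\|_\infty\le3^k$. From $j_P=\mu c_P$ and $|c_P|\le3^k$, we get $\mu|\hat c_P-c_P|\le4\cdot3^k\eta$. Therefore
$$\big\|\sqrt\rho\,(\tilde P-P^C)\sqrt\rho\big\|_2\le\sum_s\mu(s)\,|\hat c_P(s)-c_P(s)|\le3^k\zeta=\epsilon^2/20.$$
This proves Eq. (4).

#### C. The second stage

For $t\ge2$, we have $\|\rho^{t-1}\|_2\le1$. Equation (4) thus implies $|\mathrm{tr}[(P-\tilde P)\rho^t]|\le2\epsilon/3$.

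For each Pauli string $Q$ on $C$, the operator $SQ^{(0)}$ is a tensor product of single-site unitaries. Measure an eigenbasis of each factor. The real part of the product of eigenvalues is bounded by one and has mean $\mathrm{tr}(Q\rho^t)$.

Estimate these at most $4^R$ means within $\epsilon/(3^{k+1}4^R)$, with total failure probability at most $\delta/2$. This takes $2^{O(R)}\log(2/\delta)$ shots. Every Pauli coefficient of $\tilde P$ has magnitude at most $3^k$, so we obtain all $\mathrm{tr}(\tilde P\rho^t)$ within $\epsilon/3$. ∎

For the multi-point extension, use $|\mathrm{tr}(X_0\cdots X_{t-1})|\le\prod_r\|X_r\|_2$ and $\|\sqrt\rho P\sqrt\rho\|_2\le1$. Replacing every $P_r$ by $\tilde P_r$ changes $\mathrm{tr}(P_0\rho\cdots P_{t-1}\rho)$ by at most $(1+\epsilon)^t-1$. The second stage then measures the at most $4^{tR}$ product unitaries $S(Q_0\otimes\cdots\otimes Q_{t-1})$, with each $Q_r$ supported on $C$.

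### IV. Proof of Theorem 3

#### A. A measurable seminorm

Fix a list $\mathcal V$ of $O(k3^k\log(2n))$ product Pauli bases in which every $P\in\mathcal P_k$ is diagonal for a fraction $p_P\ge3^{-k}/2$ of the entries. A random list has this property with positive probability by the Chernoff bound, as in overlapping tomography [22].

Draw $v$ uniformly from $\mathcal V$. Let $\Pi_a^v$, for $a\in\{\pm1\}^n$, be its basis projectors, and put $\mu_v(a)=\mathrm{tr}(\Pi_a^v\rho)$. For a real function $g(v,a)$, define
$$g^v=\sum_ag(v,a)\Pi_a^v,\qquad H_vg=\sqrt\rho\,g^v\sqrt\rho,\qquad\|g\|_\rho^2=\mathbb E_v\|H_vg\|_2^2.$$

**Lemma S2.** *This seminorm has the following properties.*

*(i) $\|H_vg\|_2\le\mathbb E_{\mu_v}|g|$.*

*(ii) Suppose $g$ is a function of $(v,a_C)$ times a product of single-site functions. For two-replica local-AFRS in basis $v$, with block $C$ and all other blocks single sites,*
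$$\|g\|_\rho^2=\mathbb E[f(\mathbf x)\,g(v,x_0)\,g(v,x_1)].$$

*(iii) If $g_1,\dots,g_N$ are bounded in magnitude by one and $\mathbb E_v|\mathbb E_{\mu_v}g_ig_j|\le\alpha$ for $i\ne j$, then $\sum_i\|g_i\|_\rho^2\le1+N^2\alpha$.*

*Proof.* We have $\|\sqrt\rho\,\Pi_a^v\sqrt\rho\|_2=\mu_v(a)$, which gives (i). Part (ii) is Observation 1 for $D=g^v\otimes g^v$.

As a map on $L^2(\mu_v)$, the operator $H_v$ has squared Hilbert–Schmidt norm $\sum_a\mu_v(a)=1$. Hence $\sum_i\|H_vg_i\|_2^2$ is at most the operator norm of the Gram matrix of the $g_i$. That norm is at most $1+\sum_{i\ne j}|\mathbb E_{\mu_v}g_ig_j|$. Averaging over $v$ gives (iii). ∎

#### B. One phase of the protocol

Set $L=\lceil128k^212^k/\epsilon^2\rceil$ and $\alpha=(3L^3)^{-2}$. Partition $[0,1]$ into $L$ bins $I$ of length $1/L$, with left endpoints $z_I$.

The protocol maintains a core $C$ and a list $\mathcal F$ of functions of $(v,a_C)$, each bounded in magnitude by one. Both are initially empty. It runs at most $3L^2$ phases, each with the following steps.

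*Step 1: fitting.* Draw fresh single-copy samples $(v,a)$, and write $\hat{\mathbb E}$ for their empirical mean. For every $A=\{i_1<\dots<i_w\}$ with $w\le k$ and every $y\in\{\pm1\}^A$, let $e_j=\mathbf 1[a_{i_j}=y_{i_j}]$.

We construct $[0,1]$-valued functions $u_1,\dots,u_w$ of $(v,a_C)$, in that order. With $\lambda_j=u_1\cdots u_{j-1}\,e_{j+1}\cdots e_w$, they satisfy
$$e_1\cdots e_w-u_1\cdots u_w=\sum_j\lambda_j(e_j-u_j).\tag{S3}$$

Start from $u_j=0$. A *test* is a function $T=\chi(v)\,\mathbf 1[u_j\in I]\,g$, where $\chi:\mathcal V\to\{\pm1\}$, $I$ is a bin, and $g\in\mathcal F$. While some test satisfies
$$\hat{\mathbb E}[\lambda_j(e_j-u_j)T]>\alpha/2,$$
replace $u_j$ by $u_j+\alpha T/2$, clipped to $[0,1]$. Each update lowers $\hat{\mathbb E}[\lambda_j(e_j-u_j)^2]\in[0,1]$ by at least $\alpha^2/4$. There are therefore at most $4/\alpha^2$ updates for each $j$.

Every function $\lambda_j(e_j-u_j)T$ that can arise is specified by $(A,y,j)$ and a sequence of $O(k/\alpha^2)$ choices $(\chi,I,g)$, each marked with the index it updates. Given the previous phases, this is a fixed finite class of bounded functions. The logarithm of its size is $\mathrm{poly}(2^k/\epsilon)\log(2n)$.

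By Hoeffding's inequality, $\mathrm{poly}(2^k/\epsilon)\log(2n/\delta)$ samples make all empirical means in this class accurate within $\alpha/2$, except with probability $\delta/(12L^2)$. The final residuals
$$g_I=\lambda_j(e_j-u_j)\,\mathbf 1[u_j\in I]$$
then satisfy, after maximizing over $\chi$,
$$\mathbb E_v\,|\mathbb E_{\mu_v}g_I\,g|\le\alpha\qquad\text{for all }I\text{ and all }g\in\mathcal F.\tag{S4}$$

*Step 2: checking.* For each $(A,y,j)$, define
$$\tilde g_I=\lambda_j(e_j-z_I)\,\mathbf 1[u_j\in I],\qquad\Gamma^2=\sum_I\|g_I\|_\rho^2,\qquad\tilde\Gamma^2=\sum_I\|\tilde g_I\|_\rho^2.$$
Lemma S2(i) and the triangle inequality give
$$|\Gamma-\tilde\Gamma|\le\frac1L\Big(\mathbb E_v\sum_I\mu_v(u_j\in I)^2\Big)^{1/2}\le\frac1L.\tag{S5}$$

Replacing $u_j$ by the constant $z_I$ gives $\tilde g_I$ the product form required by Lemma S2(ii). Thus $\tilde\Gamma^2$ is the mean of $f(\mathbf x)\sum_I\tilde g_I(v,x_0)\tilde g_I(v,x_1)$. This variable is bounded by one because the bins are disjoint.

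The measurement does not depend on $(A,y,j)$. Hence $O(kL^4\log(2nL/\delta))$ fresh two-replica shots estimate every $\tilde\Gamma^2$ within $1/L^2$, except with probability $\delta/(12L^2)$.

*Step 3: updating.* If every estimate is at most $5/L^2$, stop. Otherwise, choose one $(A,y,j)$ whose estimate is larger. Add $A$ to $C$, append its $L$ functions $g_I$ to $\mathcal F$, and begin another phase.

#### C. Termination and accuracy

With probability at least $1-\delta/2$, all the estimates above are accurate. Assume this event.

In a phase that does not stop, the chosen triple has $\tilde\Gamma\ge2/L$. By Eq. (S5), the appended functions have total squared seminorm at least $1/L^2$. They have disjoint supports, and Eq. (S4) bounds their correlations with all earlier functions.

After $3L^2$ such phases, the list would contain $3L^3$ functions with total squared seminorm at least $3$. Lemma S2(iii) bounds this total by $2$. The protocol therefore stops within $3L^2$ phases, with $|C|\le3kL^2$.

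At termination, every triple has $\Gamma\le(\sqrt6+1)/L\le4/L$. Hence
$$\|\lambda_j(e_j-u_j)\|_\rho\le\sum_I\|g_I\|_\rho\le4/\sqrt L.$$
Write $U_y=u_1\cdots u_w$. Equation (S3) gives $\|\mathbf 1[a_A=y]-U_y\|_\rho\le4k/\sqrt L$.

For $P$ with support $A$, define
$$F_P(v,a_C)=\frac{\mathbf 1[P\text{ is diagonal in }v]}{p_P}\sum_y\Big(\prod_{i\in A}y_i\Big)U_y(v,a_C),\qquad\tilde P=\mathbb E_vF_P^v.$$
Replacing $U_y$ by $\mathbf 1[a_A=y]$ in this formula gives exactly $P$. Cauchy–Schwarz in $v$ therefore yields
$$\big\|\sqrt\rho\,(P-\tilde P)\sqrt\rho\big\|_2\le2^kp_P^{-1/2}\,\frac{4k}{\sqrt L}\le\frac\epsilon2.$$
As before, it follows that $|\mathrm{tr}[(P-\tilde P)\rho^t]|\le\epsilon/2$.

Finally, run $t$-replica local-AFRS in a uniform basis $v\in\mathcal V$, with block $C$ and all other blocks single sites. By Observation 1, the estimator
$$\mathrm{Re}\,f(\mathbf x)\cdot\frac1t\sum_rF_P(v,x_r)$$
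has mean $\mathrm{tr}(\tilde P\rho^t)$. Its magnitude is at most $2\cdot6^k$. A further $O(k\,36^k\epsilon^{-2}\log(2n/\delta))$ shots estimate all these means within $\epsilon/2$, with failure probability at most $\delta/2$. Summing the costs of the phases proves the theorem. ∎
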